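# Reusing Nested Subproblems: An Approximation Scheme for Recursive MDPs with Many Exits

Claude

*Autonomous unpublished manuscript*

## Abstract

Large stochastic environments are often assembled from a few parts, each used many times and nested inside the others. The promise of reusing subproblem solutions is that planning time should depend on the distinct parts and not on the number of states. This is known to be achievable when the parts are deterministic or have one exit. With noise and several exits, even approximating the probability of reaching the goal is undecidable. We show that the promise holds for any number of exits if the noise can be undone in $\lambda$ expected steps. For a description of size $m$, with $k$ exits per part and $\Delta$ successors per state, we find a policy whose expected time to the goal is within a factor $1+\varepsilon$ of optimal, in time $m^{O(1)}\exp(O(\lambda^2\varepsilon^{-2}\log k\log\Delta))$. For fixed $\lambda$ and $\Delta$ this is a polynomial-time approximation scheme, although the state space may be infinite and the goal exponentially far away. For a fixed discount factor, a similar result needs no assumption on the noise. Under the Exponential Time Hypothesis, none of the four powers in the exponent can be lowered.

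## 1 Introduction

A planner that meets the same room a million times should not have to solve it a million times. This idea underlies skills [Thrun and Schwartz, 1995], macro-actions [Hauskrecht *et al.*, 1998] and policy caches [Parr, 1998]. The difficulty is that the best way to cross a room depends on what lies behind its doors, and this differs from one copy to the next. Reuse therefore buys efficiency with optimality.

Bowling and Veloso [1999] studied this exchange for goal state Markov decision processes (MDPs). They bounded the loss from reusing one subproblem whose boundary states have similar values, and measured the gain in speed by experiment. Among the questions they left was the effect of using many subproblems. The possible gain is greatest when subproblems are built from other subproblems, since a short description then defines an exponentially large or infinite MDP.

In this paper we determine how much planning time a given loss costs in that setting. Our planner reuses subproblems that reward a single exit, and it is free to choose when the agent commits to one. We first show that commitments can be made rare while the table of subproblem solutions stays small. This gives an approximation scheme for every nested goal state MDP with a fixed discount factor. We then remove the dependence on the discount factor when the noise can be undone. Finally we show that the resulting running time is essentially the best possible.

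## 2 Markov Decision Processes

A *goal state MDP* has a countable set of states, a start state $s_0$ and a goal state $g\neq s_0$. Every state other than $g$ has finitely many actions. An action has finitely many *outcomes*, the states to which it leads with positive probability. Policies may use memory. Let $\tau$ be the number of steps taken to reach $g$. For a policy $\pi$ and a discount factor $\gamma\in(0,1)$, put

$$V^\pi_\gamma(s)=E^\pi_s[\gamma^\tau],\qquad D^\pi(s)=E^\pi_s[\tau],$$

where $\gamma^\infty=0$. Up to a factor $\gamma$, the first quantity is the discounted value of a unit reward for entering the goal. We write $V^*_\gamma=\sup_\pi V^\pi_\gamma$ and $D^*=\inf_\pi D^\pi$, and omit the state when it is $s_0$. Jensen's inequality gives

$$V^\pi_\gamma\ge\gamma^{D^\pi},\qquad V^*_{\gamma^p}\ge (V^*_\gamma)^p\quad(p\ge1).\tag{1}$$

We measure noise by how far apart it can place the agent in one step.

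**Definition 1** *An MDP is $\lambda$-*balanced *if $D^*(u)\le D^*(v)+\lambda$ whenever $u$ and $v$ are outcomes of the same action at the same state. It is $\lambda$-*recoverable *if, for all such $u$ and $v$, some policy started at $u$ reaches $v$ or $g$ in at most $\lambda$ expected steps.*

A $\lambda$-recoverable MDP is $\lambda$-balanced. Neither condition asks that the agent's own choices be reversible, and every deterministic MDP satisfies both. Balance resembles the $\alpha$-equivalence of Bowling and Veloso, but it concerns only the outcomes of one action. The exits of a room may have arbitrarily different values.

## 3 Nested Subproblems

We describe nesting with the recursive MDPs of Etessami and Yannakakis [2015].

**Definition 2** *A* description *is a finite set of* components. *A component has* nodes, *among them disjoint sets of* entries *and* exits, *and it has* boxes, *each labeled by a component. A box $b$ labeled $C$ has a* call port *$(b,e)$ for each entry $e$ of $C$ and a* return port *$(b,x)$ for each exit $x$ of $C$. The* vertices *of a component are its nodes and the ports of its boxes. Each non-exit node and each return port has a finite, nonempty set of actions, each a rational distribution over the vertices of the same component. One component, the* top, *has a distinguished entry and a single exit.*

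A box stands for a copy of the component that labels it. Components may contain copies of themselves, directly or indirectly. If none does, the description is *hierarchical*.

**Definition 3** *The* unfolding *of a description is the MDP with states $(w,v)$. Here $w$ is a sequence of boxes, the first in the top component and each later one in the component labeling its predecessor, and $v$ is a vertex of the component so reached. We identify $(w,(b,e))$ with $(wb,e)$, and $(wb,x)$ with $(w,(b,x))$. An action at $v$ with outcome $u$ leads from $(w,v)$ to $(w,u)$. The start and goal are the distinguished entry and the exit of the top component, with $w$ empty.*

The states inside one copy of a component, together with a reward for leaving by one chosen exit, form a subproblem of the kind that Bowling and Veloso consider. It is the same subproblem in every copy.

Throughout, $m$ is the bit length of the input, including the list of all ports and any numerical parameters. The largest number of exits of a component is $k$. The largest number of distinct successors of a vertex, over all its actions, is $\Delta$. If $k$ or $\Delta$ is below 2 we replace it by 2.

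Any other start state and any finite set of goal states can be put in the form of Definition 3. Make a fresh copy of the top component, and replace the boxes along the addresses $w$ of these states by private copies of their components. The states in question are now nodes. Declare the start an entry and merge the goals into the single exit, making the old goal absorbing if it is not among them. This does not increase $k$ or $\Delta$, and the new size is polynomial in $m$ and the lengths of the addresses.

## 4 Examples

### 4.1 Nested Hallways

In the grid worlds of Bowling and Veloso the agent chooses one of eight directions, and with probability $0.1$ it moves in a random direction instead. Call such a room a room of level 0. Build a room of level $i$ by joining the doorways of several rooms of level $i-1$ with corridors. With two copies in series at each of $j$ levels, a description with $O(j)$ vertices puts $2^j$ rooms between the start and the goal.

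Here $\Delta\le9$. Two outcomes of an action are at most two moves apart, and a step along a shortest path reduces the distance by at least $0.8$ in expectation. So every such environment is $2.5$-recoverable, whatever its depth and however many doorways it has.

### 4.2 Nested Doorways

Now suppose that on entering a room the agent is placed at random in front of one of two doors. It may step through that door or walk $\lambda$ steps to the other.

If both doors lead to the next room, it should take the one it is given. An agent that names its door on entry and insists on it wastes $\lambda/2$ expected steps per room, a fixed fraction of its time. But the choice of door cannot be ignored, because in another copy of the same room one door may lead to a long detour.

So the agent cannot afford to commit to an exit in every room. If it never commits, it must plan over the whole unfolding.

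## 5 Bounding the Suboptimality and the Planning Time

### 5.1 Bound Using the Discount Factor

Our first result applies to every description.

**Theorem 1** *Given a description and rationals $\gamma\in(0,1)$ and $\varepsilon\in(0,1]$, one can compute a policy $\pi$ and a number $\Psi_0$ such that*

$$V^\pi_\gamma\ \ge\ \Psi_0\ \ge\ (V^*_\gamma)^{1+\varepsilon},\qquad\text{in time}\qquad m^{O(1)}\exp\!\Big(O\Big(\frac{\log k\,\log\Delta}{(1-\gamma)\,\varepsilon}\Big)\Big).$$

At the start state, $\pi$ is thus $\alpha$-optimal with $\alpha=(V^*_\gamma)^\varepsilon$. Equivalently, the effective distance $\log_\gamma V^\pi_\gamma$ is within a factor $1+\varepsilon$ of optimal. An additive bound on $V^*_\gamma$ would say nothing about the nested hallways, where $V^*_\gamma$ is doubly exponentially small.

Committing to the best of $k$ exits costs at most a factor $k$ in value. If this happens only once in $r$ steps, the cost is that of multiplying the discount factor by $k^{-1/r}$. The task is to make commitments this rare while remembering only polynomially many contexts. Remembering the last $r$ boxes entered gives about $m^r$ contexts, which is too many since $r$ must grow with $\log k$.

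We instead charge each enclosing room by the number of steps needed to describe the agent's position in it. When the total charge grows too large, the agent commits to an exit of the room halfway up the remembered stack and sets the outer half aside. Appendix A gives the proof.

### 5.2 Bound Using Recovery

The time in Theorem 1 grows exponentially with the horizon $1/(1-\gamma)$. Our main result removes this dependence.

**Theorem 2** *Let $\lambda\ge1$ and $\varepsilon\in(0,1]$ be given rationals. The following can be done in time*

$$m^{O(1)}\exp\!\big(O(\lambda^2\varepsilon^{-2}\log k\,\log\Delta)\big).\tag{2}$$

*(a) If the unfolding is $\lambda$-balanced, compute $\hat D$ with $D^*\le\hat D\le(1+\varepsilon)D^*$.*

*(b) If it is $\lambda$-recoverable, construct a policy $\pi$ with $D^\pi\le(1+\varepsilon)D^*$.*

*(c) If it is $\lambda$-recoverable, construct for any given rational $\gamma\in(0,1)$ a policy $\pi$ with $V^\pi_\gamma\ge(V^*_\gamma)^{1+\varepsilon}$.*

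*The policies are programs. Each of their steps takes time (2), multiplied by a polynomial in the current nesting depth.*

The recovery policies of Definition 1 need only exist. They are not part of the input.

The proof, in Appendix B, applies Theorem 1 with a horizon of order $\lambda^2/\varepsilon$. The resulting plan counts on good luck, and taken alone it may almost never reach the goal. We make it reliable by undoing any outcome that is much worse for the plan than another outcome of the same action. Each such repair is planned by the same algorithm.

Table 1 lists the special cases. The nested hallways fall in its second row, so for each fixed $\varepsilon$ they are solved in time polynomial in their description.

| Restriction | Planning time |
|---|---|
| $k$ and $\Delta$ bounded | $2^{O(\lambda^2/\varepsilon^2)}\,m^{O(1)}$ |
| $k$ or $\Delta$ bounded | $m^{O(\lambda^2/\varepsilon^2)}$ |
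| none | $m^{O(\lambda^2\varepsilon^{-2}\log m)}$ |

Table 1: The time given by Theorem 2. No entry depends on the number of states or on the discount factor.

### 5.3 Tightness of the Bound

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$ [Impagliazzo *et al.*, 2001]. Under this hypothesis every factor in the exponent of (2) is needed for the task in Theorem 2(a), by any algorithm.

**Theorem 3** *Assume ETH, and consider algorithms that compute $\hat D\in[D^*,(1+\varepsilon)D^*]$ for hierarchical descriptions with $\lambda$-recoverable unfoldings.*

*(a) Suppose such an algorithm runs in time*

$$m^{O(1)}\exp\!\big(O(\lambda^{c_1}\varepsilon^{-c_2}(\log k)^{c_3}(\log\Delta)^{c_4})\big)$$

*for constants $c_i\ge0$. Then $c_1\ge2$, $c_2\ge2$, $c_3\ge1$ and $c_4\ge1$. The first two conclusions hold even if the algorithm handles only $\Delta\le4$.*

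*(b) There is a constant $\varepsilon>0$ such that, for $\lambda=1$ and every $\eta>0$, no such algorithm runs in time $\exp(O((\log m)^{2-\eta}))$.*

No power can therefore be lowered by raising the others. The quasi-polynomial time in the last row of Table 1 is also unavoidable. The proof is in Appendix C.

## 6 Related Work

Hauskrecht *et al.* [1998] obtain guarantees for a single level of rooms from a mesh of exit values, whose size is exponential in $k$. They also discuss keeping one macro per exit, and observe that it can be far from optimal. Parr [1998] builds caches adapted to the room, with guarantees that depend on the horizon. Lane and Kaelbling [2002] give conditions under which navigation macros can be treated as deterministic in a delivery problem.

For nested descriptions, deterministic planning is a shortest derivation problem and takes polynomial time [Knuth, 1977]. With one exit per component, optimal expected costs can also be computed in polynomial time [Etessami *et al.*, 2008], and Hahn *et al.* [2022] give efficient learning results for the one-exit case. With several exits, the optimal termination probability cannot be approximated by any algorithm [Etessami and Yannakakis, 2015]. Junges and Spaan [2022] exploit repeated parts under the assumption that locally optimal policies suffice. Watanabe *et al.* [2024] compose approximate Pareto curves, which gives sound bounds but does not guarantee a prescribed error. To our knowledge, Theorem 2 is the first polynomial-time approximation scheme for a class of stochastic nested problems with arbitrarily many exits and arbitrary exit values.

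Several of our tools have earlier sources. Expanding a hierarchy a few levels at a time was used for graph problems by Marathe *et al.* [1998], and setting aside half of a full buffer is a familiar way to implement a stack. A discounted goal reward is an exponential utility of time in the sense of Howard and Matheson [1972]. Kaelbling and Lozano-Pérez [2013] use the related heuristic of adding a negative log probability to the cost of a chosen outcome. Trading a $\log k$ term against Hoeffding's lemma is the standard analysis of exponential weights [Cesa-Bianchi and Lugosi, 2006]. Balance is a worst-case form of the hardness measure of Maillard *et al.* [2014]. Our lower bound uses majority as a coin that is costly to bias, as in collective coin flipping [Ben-Or and Linial, 1985].

## 7 Conclusion

When noise can be undone, subproblems that reward a single exit are enough to plan near-optimally in exponentially large and infinite nested environments. A relative loss of $\varepsilon$ costs an exponent of order $\lambda^2\varepsilon^{-2}\log k\log\Delta$ in planning time, and under ETH each of these powers is necessary.

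Two questions remain. Under balance alone we approximate the optimal expected time but do not construct a policy that attains it. Also, in our model a step crosses at most one level of nesting, so string diagrams with instantaneous wires are not covered.

## A Proof of Theorem 1

**Proof.** Set

$$r=\Big\lceil\frac{2\ln(4k)}{(1-\gamma)\varepsilon}\Big\rceil,\qquad L=\lceil\log_\Delta m\rceil,\qquad H=r+L.$$

**Stacks.** A *frame* is a pair $(e,v)$ of an entry and a vertex of one component. A *stack* is a sequence of frames $\sigma=(e_1,v_1)\cdots(e_j,v_j)$, with $j\ge1$, such that:

- for $i<j$, the vertex $v_i$ is a call port $(b_i,e_{i+1})$;
- $v_j$ is a node or a return port, and is an exit only if $j=1$.

The stack is *finished at* $v_j$ if $v_j$ is an exit. Otherwise its actions are those of $v_j$, and $T_a(u)$ denotes the probability that action $a$ has outcome $u$.

The next stack $\sigma u$ is obtained by replacing $v_j$ with $u$ and then making one adjustment if needed. If $u$ is a call port $(b,e)$, append $(e,e)$. If $u$ is an exit and $j>1$, delete the last frame and replace $v_{j-1}$ with $(b_{j-1},u)$. Runs from $\sigma_0=(s_0,s_0)$ correspond exactly to runs of the unfolding.

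A *split* of $\sigma$ at $i<j$ has an inner part and outer parts. The inner part $\sigma^+$ consists of frames $i+1,\dots,j$. For each exit $z$ of the component labeling $b_i$, the outer part $\sigma^-_z$ consists of frames $1,\dots,i$ with $v_i$ replaced by $(b_i,z)$. A run from $\sigma$ behaves as a run from $\sigma^+$ until the latter finishes at some $z$. At that moment its stack is $\sigma^-_z$.

**Weights.** Let $\mathrm{dist}(e,v)\in\mathbb N\cup\{\infty\}$ be the least length of a possible run from $(e,e)$ after which the first frame is $(e,v)$. Put $\omega(e,v)=\min\{L,\mathrm{dist}(e,v)\}$, and let $\omega(\sigma)$ be the sum of the weights of the frames of $\sigma$. There are fewer than $\Delta^L\le m\Delta$ runs of length less than $L$ from each entry, so the weights can be computed in polynomial time.

**Lemma 1** *(i) $\omega(\sigma u)\le\omega(\sigma)+1$.*

*(ii) At most $m(2\Delta)^t$ stacks have weight $t$.*

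*(iii) Every stack of weight $2H+1$ has a split in which $\sigma^+$ and all $\sigma^-_z$ have weight at most $H+L$.*

*Proof.* (i) Concatenating runs shows that $\mathrm{dist}(e,u)\le\mathrm{dist}(e,v)+1$ when $u$ is a successor of $v$, and that

$$\mathrm{dist}(e,(b,z))\le\mathrm{dist}(e,(b,e'))+\mathrm{dist}(e',z).$$

Both inequalities survive capping at $L$. So replacing $v_j$ adds at most 1, appending $(e,e)$ adds 0, and deleting a frame does not increase the total.

(ii) Given $e$, at most $\Delta^s$ vertices $v$ have $\omega(e,v)=s$. For $s<L$ this counts the runs of length $s$, and for $s=L$ it holds because $\Delta^L\ge m$. Every frame but the last has positive weight, so there are at most $2^t$ sequences of frame weights with sum $t$. Finally, $e_1$ has at most $m$ values, and $v_i$ determines $e_{i+1}$.

(iii) Take the least $i$ such that the first $i$ frames weigh at least $H$. The first $i-1$ frames weigh at most $H-1$, and any frame weighs at most $L$. Hence $i<j$ and $\omega(\sigma^-_z)\le H-1+L$. Also $\omega(\sigma^+)\le H+1\le H+L$. $\diamond$

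**The table.** Call a stack *light* if its weight is at most $2H$, and *heavy* if its weight is $2H+1$. For each heavy stack fix the split of Lemma 1(iii).

There is a variable $y(\sigma,x)$ for each light or heavy $\sigma$ and each exit $x$ of the component of its first frame. By Lemma 1(ii), their number is

$$n\le 2km(2\Delta)^{2H+1}=m^{O(1)}\Delta^{O(r)},$$

and they can be listed in time of the same form. Define $F:[0,1]^n\to[0,1]^n$ by

$$F(y)(\sigma,x)=\begin{cases}1\text{ if $\sigma$ is finished at $x$, else }0,&\sigma\text{ finished},\\[2pt] \gamma\max_a\sum_uT_a(u)\,y(\sigma u,x),&\sigma\text{ light and unfinished},\\[2pt] \tfrac14\max_z\,y(\sigma^+,z)\,y(\sigma^-_z,x),&\sigma\text{ heavy},\end{cases}$$

where an empty maximum is 0. By Lemma 1, every variable on the right exists.

The map $F$ is monotone, and it is a contraction in the maximum norm with factor $q=\max\{\gamma,1/2\}$. So it has a unique fixed point $y^*$, and $y\le F(y)$ implies $y\le y^*$.

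**Lemma 2** $y^*(\sigma_0,g)\ge(V^*_\gamma)^{1+\varepsilon/2}$.

*Proof.* Put $\beta=\gamma(4k)^{-1/r}$. Let $W(\sigma,x)$ be the optimal value, at discount $\beta$, of starting from $\sigma$ and finishing at $x$. Define

$$\chi(\sigma)=\max\{0,\omega(\sigma)-H-L\},\qquad y^\circ(\sigma,x)=(4k)^{-\chi(\sigma)/r}\,W(\sigma,x).$$

We claim that $y^\circ\le F(y^\circ)$. This is clear for finished stacks.

If $\sigma$ is light and unfinished, then $\chi(\sigma u)\le\chi(\sigma)+1$. The Bellman equation for $W$ gives

$$y^\circ(\sigma,x)=\gamma\max_a\sum_uT_a(u)\,(4k)^{-(\chi(\sigma)+1)/r}\,W(\sigma u,x)\le F(y^\circ)(\sigma,x).$$

If $\sigma$ is heavy, condition on the time and the exit at which $\sigma^+$ finishes. This gives

$$W(\sigma,x)\le\sum_zW(\sigma^+,z)\,W(\sigma^-_z,x)\le k\max_zW(\sigma^+,z)\,W(\sigma^-_z,x).$$

Here $\chi(\sigma)=r+1$ and $\chi(\sigma^+)=\chi(\sigma^-_z)=0$. Dividing by $4k$ proves the claim in this case too.

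Thus $y^*(\sigma_0,g)\ge y^\circ(\sigma_0,g)=V^*_\beta$. By the choice of $r$ we have $\beta\ge\gamma e^{-(1-\gamma)\varepsilon/2}\ge\gamma^{1+\varepsilon/2}$, and (1) finishes the proof. $\diamond$

**Solving the table.** The entries of $y^*$ can be doubly exponentially small, so we need relative accuracy.

**Lemma 3** *For $\eta\in(0,1)$, a floating point vector $y$ with $(1-\eta)y^*\le y\le F(y)$ can be computed in time polynomial in $n$, $m$, $1/(1-q)$ and $\log(1/\eta)$. So can actions and exits $z$ that witness $y\le F(y)$ at its positive entries.*

*Proof.* Let $\xi=\eta((1-q)/4)^n$ and $R=\lceil\ln(1/\xi)/(1-q)\rceil$. Evaluating $F$ uses only sums, products and maxima of nonnegative numbers. Rounding down with mantissas of polynomial length therefore gives a map $\tilde F$ with $(1-\xi)F\le\tilde F\le F$.

Starting from $y^0=0$, iterate $y^{t+1}=\max\{y^t,\tilde F(y^t)\}$ for $nR$ rounds. In each round the largest magnitude of an exponent at most doubles, plus a polynomial term, so exponents have polynomially many bits. By induction,

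$$y^t\le y^{t+1}\le F(y^t)\le F(y^{t+1}),$$

and hence $y^t\le y^*$. The choice made when an entry last increased is its witness.

Number the variables so that $y^*_1\ge\dots\ge y^*_n$, and put $\eta_i=\xi(4/(1-q))^i$. We show by induction on $i$ that $y^t_i\ge(1-\eta_i)y^*_i$ for all $t\ge iR$.

For $t\ge(i-1)R$, let $d_t=\max_{j\ge i}(y^*_j-y^t_j)$. Then $d_t\le y^*_i$, and by the induction hypothesis every variable $l$ satisfies

$$y^*_l-y^t_l\le\eta_{i-1}y^*_l+d_t.$$

Fix $j\ge i$ and evaluate at $y^t$ the term that attains $F_j(y^*)$. A constant term loses nothing. A linear term falls short of $y^*_j$ by at most $\eta_{i-1}y^*_j+\gamma d_t$. A product term falls short by at most $2\eta_{i-1}y^*_j+d_t/2$. Rounding loses at most $\xi y^*_j$. Since $y^*_j\le y^*_i$,

$$d_{t+1}\le q\,d_t+3\eta_{i-1}y^*_i.$$

For $t\ge iR$ this yields $d_t\le\big(\xi+3\eta_{i-1}/(1-q)\big)y^*_i\le\eta_iy^*_i$. This completes the induction, and $\eta_n=\eta$. $\diamond$

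Apply Lemma 3 with $\eta=(1-\gamma)\varepsilon/2$, and put $\Psi_0=y(\sigma_0,g)$. By Bernoulli's inequality and $V^*_\gamma\le\gamma$, we have $1-\eta\ge\gamma^{\varepsilon/2}\ge(V^*_\gamma)^{\varepsilon/2}$. Lemma 2 now gives $\Psi_0\ge(V^*_\gamma)^{1+\varepsilon}$. The total time is $m^{O(1)}\Delta^{O(r)}$, as required.

**The policy.** The memory $\mu$ of the policy is a list of pairs $(\sigma,x)$, initially $\mu_0=((\sigma_0,g))$. The last pair is *active*. Let $\Psi(\mu)$ be the product of $y(\sigma,x)$ over the list, and set $\Psi=1$ once the goal is reached.

The policy takes the witness action of the active pair and updates the active stack with the outcome. It then makes at most one adjustment.

- If the active stack $\sigma$ is now heavy, it replaces $(\sigma,x)$ by $(\sigma^-_z,x),(\sigma^+,z)$ for the witness $z$.
- If the active stack is now finished at its target and is not the only one, it deletes that pair.

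If $\Psi$ becomes 0, as it does when a stack finishes at the wrong exit, the policy acts arbitrarily and $\Psi$ stays 0 until the goal.

While $\Psi>0$ and the goal has not been reached, the list describes the true state of the agent, and the active stack is light and unfinished. Neither adjustment decreases $\Psi$. So if $\mu_u$ is the memory after outcome $u$ of the chosen action $a$, then

$$\Psi(\mu)\le\gamma\sum_uT_a(u)\,\Psi(\mu_u).\tag{3}$$

Iterating (3) gives $\Psi_0\le E[\gamma^\tau;\tau\le t]+\gamma^t$ for every $t$. Hence $V^\pi_\gamma\ge\Psi_0$. $\diamond$

## B Proof of Theorem 2

**Proof.** Put $\gamma_0=1-\varepsilon/(4\lambda^2)$, $\theta=\ln(1/\gamma_0)$ and $\kappa=\varepsilon/6$. Then $\theta\le\varepsilon/(3\lambda^2)$ and $(1+\varepsilon/2)/(1-\kappa)<1+\varepsilon$.

Hoeffding's lemma [Hoeffding, 1963] states that $E[e^{-\theta Y}]\le e^{-\theta E[Y]+\theta^2c^2/8}$ if $Y$ lies in an interval of length $c$. For $c\le2\lambda$ it gives

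$$E[\gamma_0^Y]\le\gamma_0^{E[Y]-\kappa}.\tag{4}$$

Run the algorithm of Theorem 1 with discount $\gamma_0$ and accuracy $\varepsilon/2$. This takes time (2). Write $\Phi(\mu)=\log_{\gamma_0}\Psi(\mu)\in[0,\infty]$ and $D_{\gamma_0}=\log_{\gamma_0}V^*_{\gamma_0}$. By Theorem 1 and (1),

$$D_{\gamma_0}\le\Phi(\mu_0)\le(1+\varepsilon/2)D_{\gamma_0}\le(1+\varepsilon/2)D^*.\tag{5}$$

**Part (a).** Let $f(s)=\gamma_0^{(1-\kappa)D^*(s)}$, and consider any action at a state $s\ne g$, with random outcome $u$. By balance, either $D^*$ is infinite at all its outcomes, or its values there lie in an interval of length $\lambda$. In the first case $E[f(u)]=0$. In the second, (4) and $D^*(s)\le1+E[D^*(u)]$ give

$$\gamma_0E[f(u)]\le\gamma_0^{(1-\kappa)(1+E[D^*(u)])}\le f(s).$$

So under every policy $\gamma_0^tf(s_t)$, stopped at $\tau$, is a bounded supermartingale. Since $f(g)=1$, we get $V^*_{\gamma_0}\le f(s_0)$, that is, $(1-\kappa)D^*\le D_{\gamma_0}$.

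By (5), $\Phi(\mu_0)/(1-\kappa)$ lies between $D^*$ and $(1+\varepsilon/2)D^*/(1-\kappa)$. Rounding it up to sufficient precision gives $\hat D$. In particular, $\Psi_0=0$ exactly when $D^*=\infty$.

**Part (b).** We may assume that $\Phi(\mu_0)<\infty$, since otherwise $D^*=\infty$. Suppose for the moment that we have a procedure $\mathrm{Rec}(u,v)$ which, for outcomes $u,v$ of one action, leads from $u$ to $v$ or $g$ in at most $2\lambda$ expected steps.

The *repaired policy* works in rounds. With memory $\mu$ it takes the action prescribed in Appendix A. Let $u$ be the actual outcome, and let $v$ be a possible outcome that minimizes $\Phi(\mu_v)$. This minimum is finite by (3).

- If $\Phi(\mu_u)\le\Phi(\mu_v)+2\lambda$, it continues with memory $\mu_u$.
- Otherwise it runs $\mathrm{Rec}(u,v)$ and continues with memory $\mu_v$, or halts if it has reached $g$.

The variable $Y=\min\{\Phi(\mu_u),\Phi(\mu_v)+2\lambda\}$ lies in an interval of length $2\lambda$. By (3) and (4),

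$$\gamma_0^{\Phi(\mu)}\le\gamma_0E[\gamma_0^Y]\le\gamma_0^{1+E[Y]-\kappa}.$$

Let $Z\ge1$ be the duration of the round and $\Phi'$ the value of $\Phi$ after it, with $\Phi'=0$ on halting. Then

$$E[Z+\Phi']\le1+E[Y]\le\Phi(\mu)+\kappa\le\Phi(\mu)+\kappa E[Z].$$

Summing over the rounds and using $\Phi\ge0$ and (5), the expected time until the repaired policy halts is at most

$$\frac{\Phi(\mu_0)}{1-\kappa}\le(1+\varepsilon)D_{\gamma_0}\le(1+\varepsilon)D^*.\tag{6}$$

This argument used only (3), (4), (5) and the bound on $\mathrm{Rec}$. It therefore applies unchanged to any start state and any finite goal set containing $g$.

It remains to construct $\mathrm{Rec}(u,v)$. If $u\in\{v,g\}$ it does nothing. Otherwise it poses the problem with start $u$ and goal set $\{v,g\}$, as in Section 3. It applies Theorem 1 with the same parameters and runs the repaired policy, calling $\mathrm{Rec}$ recursively for repairs. By recoverability, the optimal expected time of this problem is at most $\lambda$.

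To analyze the recursion, let $\mathrm{Rec}_0$ be the policies promised by Definition 1. Let $\mathrm{Rec}_{j+1}$ be the procedure just described, with $\mathrm{Rec}_j$ making the repairs. By induction and (6), every $\mathrm{Rec}_j$ has expected duration at most $(1+\varepsilon)\lambda\le2\lambda$.

Each level of recursion takes at least one step before it calls the next. So $\mathrm{Rec}$ and $\mathrm{Rec}_j$ behave identically for the first $j$ steps, and the duration $Z$ of $\mathrm{Rec}$ satisfies $E[\min\{Z,j\}]\le2\lambda$ for all $j$. By monotone convergence $E[Z]\le2\lambda$.

At most one new problem is posed per step, and its size is polynomial in $m$ and the current depth. This proves (b).

**Part (c).** If $\gamma<\gamma_0$, Theorem 1 already runs in time (2). Otherwise $\gamma_0=\gamma^p$ for some $p\ge1$, and (1) gives $D_{\gamma_0}\le\log_\gamma V^*_\gamma$. By (1) and (6), the policy of part (b) satisfies

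$$V^\pi_\gamma\ge\gamma^{D^\pi}\ge\gamma^{(1+\varepsilon)D_{\gamma_0}}\ge(V^*_\gamma)^{1+\varepsilon}.\qquad\diamond$$

## C Proof of Theorem 3

**Proof.** We use the quasi-linear PCP theorem [Dinur, 2007]. It provides a constant $\delta>0$ and a polynomial-time map from 3CNF formulas with $n$ clauses to 3CNF formulas with $M=n(\log n)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $\delta$ of the output clauses.

By repeating clauses and halving $\delta$, we may take $M=2^p$. Under ETH the two cases cannot be told apart in time $\exp(M^{1-\Omega(1)})$.

**The construction.** Take positive integers $t,d,J,\lambda\le M$ with $\lambda\le J$ and $tdJ^2\ge M$. Divide the variables into $h=\lceil3M/d\rceil$ blocks of at most $d$. A *record* is a list of $t$ clauses, each marked or unmarked. The components are $C_0,\dots,C_{h+1}$, each with one entry. The exits of each of $C_1,\dots,C_{h+1}$ are the $(2M)^t$ records.

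- The top component $C_0$ steps into a copy of $C_1$. From the return port of a record, a corridor leads to the goal. Its length is 1, plus $\lambda J$ for each unmarked clause.
- For $1\le i\le h$, component $C_i$ has a box labeled $C_{i+1}$ for each assignment to block $i$. From its entry the agent steps into the box of its choice. Each return port leads in one step to the exit for the same record, with marks added to the clauses that this assignment satisfies.
- Component $C_{h+1}$ draws $t$ clauses and leaves by the record that lists them unmarked.

Each of the $p$ bits of a drawn clause is the majority of $\ell=(4pJ)^2+1$ fair tosses. A node of $C_{h+1}$ stores the bits already fixed, the number $i$ of tosses made for the current bit, and a count $c\in\{0,\dots,i\}$. The actions are as follows.

- If $i<\ell$, a toss leads to $(i+1,c)$ or $(i+1,c+1)$ with equal probability.
- If $i=\ell$, one step fixes the bit according to whether $c>\ell/2$.
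- At any such node the agent may instead *shift* $c$ by one, within its range, along a corridor of $\lambda$ steps.

Tosses are the only random actions, so the unfolding is $\lambda$-recoverable. The description is hierarchical, with $k=(2M)^t$ and $\Delta\le2^{d+1}$. Its size and construction time are $2^{O(d+tp)}$.

Apart from shifts and penalties for unmarked clauses, every run to the goal takes exactly

$$D_0=2+2h+tp(\ell+1)=\Theta(tp^3J^2)$$

steps, where we used $h\le3tJ^2$. If the formula is satisfiable, then $D^*=D_0$.

Suppose it is not, and fix a policy with finite expected time. The assignment is chosen before any toss, and the tosses are independent and fair whatever the policy does.

Call a bit *safe* if its true number of heads differs from $\ell/2$ by more than $J$. Reversing the majority of a safe bit takes more than $J$ shifts. There are $2J$ unsafe values, each of probability at most $1/\sqrt\ell$, so a bit is unsafe with probability at most $1/(2p)$.

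Hence all $p$ bits of a draw are safe with probability at least $1/2$. Given this event, by symmetry the true majorities name a uniformly random clause, which is violated with probability at least $\delta$. In that case the agent either spends at least $\lambda J$ steps on shifts during this draw or pays the penalty $\lambda J$ for it. Summing over the draws,

$$D^*\ge D_0+\delta t\lambda J/2.$$

An estimate with $\varepsilon=\delta t\lambda J/(4D_0)=\Theta(\lambda/(Jp^3))$ therefore separates the two cases.

**Part (a).** On these instances, the logarithm of the total running time is at most a polynomial in $p$ times

$$d+t+\lambda^{c_1}(J/\lambda)^{c_2}\,t^{c_3}d^{c_4}.$$

In each of the following cases this is $M^{1-\Omega(1)}$, which contradicts ETH.

1. If $c_1<2$, take $t=d=1$ and $\lambda=J=\lceil\sqrt M\rceil$.
2. If $c_2<2$, take $t=d=\lambda=1$ and $J=\lceil\sqrt M\rceil$.
3. If $c_3<1$, take $\lambda=J=1$, $t=\lceil M^{1-\zeta}\rceil$ and $d=\lceil M^\zeta\rceil$, where $\zeta\in(0,1)$ satisfies $c_3+\zeta c_4<1$.
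4. If $c_4<1$, argue as in case 3 with the roles of $(t,c_3)$ and $(d,c_4)$ exchanged.

In the first two cases $\Delta\le4$.

**Part (b).** Take $\lambda=J=1$ and $t=d=\lceil\sqrt M\rceil$, and change the way clauses are drawn. One action selects a uniformly random clause. The agent may then move from any selection to any other in one step, and a further step confirms the selection.

The unfolding is 1-recoverable, and now $D_0=2+2h+2t=O(t)$. Each draw that selects a violated clause costs at least one extra step, in a move or in the penalty. So $D^*=D_0$ if the formula is satisfiable, and $D^*\ge D_0+\delta t$ otherwise.

A constant $\varepsilon$ separates these cases, and $\log m=O(\sqrt M\log M)$. Time $\exp(O((\log m)^{2-\eta}))$ would be $\exp(M^{1-\Omega(1)})$, which again contradicts ETH. $\diamond$

## References

[Ben-Or and Linial, 1985] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In *Proceedings of FOCS*, 1985.

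[Bowling and Veloso, 1999] M. Bowling and M. Veloso. Bounding the suboptimality of reusing subproblems. In *Proceedings of IJCAI*, pages 1340–1345, 1999.

[Cesa-Bianchi and Lugosi, 2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Dinur, 2007] I. Dinur. The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), 2007.

[Etessami and Yannakakis, 2015] K. Etessami and M. Yannakakis. Recursive Markov decision processes and recursive stochastic games. *Journal of the ACM*, 62(2), 2015.

[Etessami *et al.*, 2008] K. Etessami, D. Wojtczak, and M. Yannakakis. Recursive stochastic games with positive rewards. In *Proceedings of ICALP*, 2008.

[Hahn *et al.*, 2022] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak. Recursive reinforcement learning. In *Advances in Neural Information Processing Systems*, 2022. arXiv:2206.11430.

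[Hauskrecht *et al.*, 1998] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier. Hierarchical solution of Markov decision processes using macro-actions. In *Proceedings of UAI*, 1998.

[Hoeffding, 1963] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[Howard and Matheson, 1972] R. A. Howard and J. E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

[Junges and Spaan, 2022] S. Junges and M. T. J. Spaan. Abstraction-refinement for hierarchical probabilistic models. In *Proceedings of CAV*, 2022. arXiv:2206.02653.

[Kaelbling and Lozano-Pérez, 2013] L. P. Kaelbling and T. Lozano-Pérez. Integrated task and motion planning in belief space. *International Journal of Robotics Research*, 32(9–10), 2013.

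[Knuth, 1977] D. E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

[Lane and Kaelbling, 2002] T. Lane and L. P. Kaelbling. Nearly deterministic abstractions of Markov decision processes. In *Proceedings of AAAI*, 2002.

[Maillard *et al.*, 2014] O.-A. Maillard, T. A. Mann, and S. Mannor. "How hard is my MDP?" The distribution-norm to the rescue. In *Advances in Neural Information Processing Systems*, 2014.

[Marathe *et al.*, 1998] M. V. Marathe, H. B. Hunt III, R. E. Stearns, and V. Radhakrishnan. Approximation algorithms for PSPACE-hard hierarchically and periodically specified problems. *SIAM Journal on Computing*, 27(5), 1998.

[Parr, 1998] R. Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. In *Proceedings of UAI*, 1998.

[Thrun and Schwartz, 1995] S. Thrun and A. Schwartz. Finding structure in reinforcement learning. In *Advances in Neural Information Processing Systems*, volume 7, 1995.

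[Watanabe *et al.*, 2024] K. Watanabe, M. van der Vegt, I. Hasuo, J. Rot, and S. Junges. Pareto curves for compositionally model checking string diagrams of MDPs. In *Proceedings of TACAS*, 2024. arXiv:2401.08377.
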